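# Optimal Reconstruction Attacks on Individual Differential Privacy for Every Group Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual differential privacy (IDP) lets a curator scale noise to the local sensitivity of a query. Its group version is meant to hide changes to as many as $k$ of the $n$ records. Protivash et al. showed that the associated Laplace mechanism allows the whole dataset to be reconstructed at arbitrarily small privacy loss. Their attack requires $n\ge 2k$, and its number of adaptive queries grows with the dataset.

We remove the size requirement and determine how many real-valued queries are needed. When $n\ge 2k$, **two** queries fixed in advance are enough, and in general one is not. When $n<2k$, reconstruction is still possible, even if the protected group is the entire dataset. The only exception is a dataset consisting of a single bit. In this range the optimal number of queries is $\Theta(\log(W/\delta))$, where $\delta$ is the failure probability and $W$ is an explicit binomial coefficient. We also find the leading constant when $k\ge n$ or $n-k\to\infty$. It is about $12.8$ queries per bit.

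## 1 Introduction

An organization that answers queries about confidential data must decide how much noise to add. The Laplace mechanism of differential privacy [4] makes this decision without looking at the data, which can be costly in accuracy. *Individual differential privacy* (IDP) [11] allows the decision to depend on the dataset that was collected. Its group version requires enough noise to hide any change to $k$ records of that dataset.

Protivash, Durrell, Ding, Zhang and Kifer [9] showed that this freedom can be exploited. They ask whether a count exceeds a threshold and observe whether the answer contains noise. In this way they recover any dataset of $n\ge 2k$ records, no matter how small the privacy budget $\epsilon$ is.

Their result leaves a curator two apparent remedies. The first is to limit the number of queries. Their attack extracts one of three outcomes from each answer, and it used 5,418,936 queries on a table of 45,211 records. The second is to raise $k$ above $n/2$. The choice $k=n$ looks especially safe, since every possible dataset is then a neighbor of the real one.

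In this paper we show that neither remedy works on its own. Our contributions are as follows.

- For $n\ge 2k$, we reconstruct the dataset from two non-adaptive queries, each answered with one number. We show that this is optimal.
- We show that $n\ge 2k$ is exactly the limit for yes/no queries. A three-valued variant of the threshold query works for every $k$ and every $n\ge2$.
- For $n<2k$, we determine the optimal number of queries up to absolute constants, for all dataset sizes, group sizes, domain sizes and failure probabilities. When $k\ge n$ or $n-k\to\infty$, we also obtain the leading constant.
- When $k<n$ and the records are distinct elements of a large domain, the optimal number is exactly $\lceil n/(n-k)\rceil$.
- The two-query attack survives rounding, inflating the sensitivity by a bounded factor, and changing the noise distribution. A single query of the same kind recovers the distinct records under bootstrap differential privacy.

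Section 2 fixes notation. Section 3 states the main theorem and develops the attacks, and Section 4 treats bootstrap differential privacy. Section 5 gives the lower bounds and examines defenses. Related work and conclusions are in Sections 6 and 7. All proofs are in the appendices.

## 2 Background and Notation

Records come from a finite domain, which we identify with $X=\{0,\dots,m-1\}$, where $m\ge2$. A record with several attributes is encoded as one element of $X$. A dataset $D$ is a multiset of $n$ records, and $n$ is public. There are $N=\binom{n+m-1}{n}$ datasets, and the curator holds $D_{\rm act}$.

We write $D(v)$ for the multiplicity of $v$ in $D$, and $D_{(1)}\le\dots\le D_{(n)}$ for the sorted records. The symbol $\log$ denotes the base-2 logarithm. The distribution Laplace$(s)$ has density $p_s(y)=e^{-|y|/s}/(2s)$, and Laplace$(0)$ is the constant $0$.

### 2.1 Differential Privacy

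Two distributions are *$\epsilon$-close* if the probabilities they give to any event are within a factor $e^\epsilon$ of each other.

**Definition 2.1** (Differential privacy [4]). A mechanism is $\epsilon$-differentially private if its output distributions on any two datasets that differ in one record are $\epsilon$-close.

### 2.2 Sensitivity

Let $\mathcal N_k(D)$ be the set of datasets reachable from $D$ by changing at most $k$ records. Throughout the paper,
$$t=\max(n-k,\,0).$$
Thus $E\in\mathcal N_k(D)$ exactly when $D$ and $E$ have a common sub-multiset of size $t$.

**Definition 2.2** ($k$-local sensitivity [7, 9]). For a real-valued query $g$,
$$\Lambda_k(g,D)=\max_{E\in\mathcal N_k(D)}|g(E)-g(D)|.$$

## 3 Optimal Reconstruction against Individual Differential Privacy

We first review the mechanism (Section 3.1) and state the main theorem (Section 3.2). We then introduce two kinds of attack query (Sections 3.3 and 3.4), combine them (Section 3.5), and describe two variations (Section 3.6).

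### 3.1 A Review of Group IDP

We use the formulation of [9]. Ordinary IDP is the case $k=1$.

**Definition 3.1** (Group IDP [9, 11]). A mechanism satisfies $(\epsilon,k)$-Group IDP with respect to $D_{\rm act}$ if its output distribution on each $E\in\mathcal N_k(D_{\rm act})$ is $\epsilon$-close to its output distribution on $D_{\rm act}$.

**Definition 3.2** ($k$-Laplace mechanism [9, 11]). Given a query $g$ and a budget $\eta>0$, the mechanism returns
$$\omega=g(D_{\rm act})+\text{Laplace}\big(\Lambda_k(g,D_{\rm act})/\eta\big).$$

One call satisfies $(\eta,k)$-Group IDP, and the budgets of successive calls add up.

A *$T$-query attack* makes at most $T$ calls with real-valued queries and then outputs a dataset. It may be randomized and may choose its queries and budgets adaptively. On every run its budgets must sum to at most $\epsilon$. Let $Q=Q(n,k,m,\epsilon,\delta)$ be the least $T$ for which some attack outputs $D_{\rm act}$ with probability at least $1-\delta$, for every $D_{\rm act}$.

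### 3.2 The Cost of Reconstruction

The value of $Q$ is governed by datasets that have the same neighbors.

**Definition 3.3** (Twins). The *capped histogram* of $D$ is the function $v\mapsto\min(D(v),t)$. Datasets with the same capped histogram are *twins*. We write $W$ for the size of the largest class of twins.

**Lemma 3.4.** *Twins have the same neighborhood $\mathcal N_k$, and*
$$W=\max\left\{\binom{n-st+s-1}{s-1}:\ 1\le s\le m,\ st\le n\right\}.$$
*In particular, $W\ge2$ if and only if $n<2k$, and $W=N$ if $k\ge n$. If $t\ge1$, then $W\le(et)^{n/t}$ and*
$$\sigma:=\min(m,\lfloor n/t\rfloor)\le \frac{2\log W}{\log(t+1)}+3 .$$

We need one constant. Let $C$ be the capacity, in nats, of the channel that takes $s\in\{1,2\}$ and outputs a Laplace$(s)$ sample, and let $\kappa=(\ln 2)/C$. Appendix A shows that
$$C=\max_{0\le w\le1}\left[w\Big(\ln2-\frac12\Big)-\sum_{j\ge1}\frac{w^{2j}}{(2j-1)(2j)(2j+1)}\right]. \tag{1}$$
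Numerically, $C\approx0.05415$ and $\kappa\approx12.80$.

**Theorem 3.5** (Main theorem). *Let $n,k\ge1$, $m\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/3$.*

*(a) If $n\ge2k$, then $Q\le2$, and the two queries can be fixed in advance. If in addition $m>8n$ or $\delta\le1/(2N)$, then $Q=2$.*

*(b) If $n<2k$ and $(n,m)\ne(1,2)$, then $Q=\Theta(\log(W/\delta))$. Moreover,*
$$\kappa\log W-O\big(\sqrt{\log W}\big)\ \le\ Q\ \le\ (\kappa+\gamma_t)\log W+O\Big(\sqrt{\log W\,\log\tfrac1\delta}+\log\tfrac1\delta\Big),$$
*where $\gamma_0=0$ and $\gamma_t=4/\log(t+1)$ for $t\ge1$.*

*(c) If $(n,m)=(1,2)$, then the interaction with any attack is $\epsilon$-differentially private.*

*All implied constants are absolute.*

The upper bounds also hold for $\epsilon>1$, since an attacker need not spend the whole budget. Part (b) gives $Q=(\kappa+o(1))\log W$ when $\delta$ is fixed, $W\to\infty$, and either $k\ge n$ or $n-k\to\infty$. Table 1 shows some special cases.

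| Group size | Attack of [9] | This paper |
|---|---|---|
| $k\le n/2$ | $\Omega(\log N)$ adaptive queries | 2 non-adaptive queries |
| $3n/4\le k<n$, with $m\ge n/t$ | not covered | $\Theta\big(\frac nt\log(t+1)\big)$ |
| $k\ge n$ | not covered | $(\kappa+o(1))\log N$ |

*Table 1: Queries needed for full reconstruction with constant failure probability.*

### 3.3 Reading the Magnitude of the Noise

For an integer-valued function $\rho$ on datasets and a large base $B$, we call $g=B^{\rho}$ a *magnitude query*. Its sensitivity is dominated by the neighbor with the largest $\rho$. A Laplace sample is rarely many orders of magnitude away from its scale, so the size of the answer gives that largest value away.

**Lemma 3.6.** *Let $\eta,\beta\in(0,1]$ and $B\ge(4/(\eta\beta))^2$. Let $\omega$ be the answer to $B^\rho$ with budget $\eta$. With probability at least $1-\beta$, the integer nearest to $\log_B|\omega|$ is*
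$$\rho^*=\max_{E\in\mathcal N_k(D_{\rm act})}\rho(E).$$

We next make $\rho^*$ informative. Suppose $t\ge1$. For $u\in X$, define
$$\rho_u(E)=\begin{cases}0&\text{if some record of $E$ exceeds $u$,}\\[2pt] 1+\sum_{i=1}^{t}E_{(i)}\,m^{t-i}&\text{otherwise.}\end{cases}$$
The sum lists the $t$ smallest records of $E$ as digits in base $m$. We call $B^{\rho_u}$ the *window query* at $u$.

**Lemma 3.7.** *If fewer than $t$ records of $D_{\rm act}$ are at most $u$, then $\rho_u^*=0$. Otherwise, let $y_1\le\dots\le y_t$ be the $t$ largest such records, counted with multiplicity. Then $\rho_u^*=1+\sum_{i=1}^t y_i\,m^{t-i}$.*

So the window query at $m-1$ reveals the $t$ largest records. The same query with the order of $X$ reversed, which we call the *mirror query*, reveals the $t$ smallest. **When $n\ge2k$ we have $2t\ge n$, so these two answers contain the entire dataset.**

**Example 3.8.** Let $m=100$, $k=1$ and $D_{\rm act}=\{12,35,35,80\}$, so that $t=3$. The attacker uses $\eta=10^{-10}$ and $B=10^{40}$.

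1. On the real data, $\rho_{99}=1+123535$. On the neighbor $\{35,35,80,99\}$ it equals $1+353580$, which is the maximum.
2. Except with probability $4\cdot10^{-10}$, the number $\log_B|\omega|$ rounds to $353581$. The attacker subtracts 1 and reads off $35,35,80$.
3. The mirror query gives $12,35,35$ in the same way. The dataset has been recovered at a reported privacy loss of $2\cdot10^{-10}$.

These queries need a very wide numerical range. In floating point, the exponent of the answer has about $t\log m+\log\log B$ bits. Long answers are unavoidable, because two numbers that identify the dataset must together carry about $\log N$ bits. Requiring queries to take values in $[0,1]$ does not prevent the attack, since rescaling a query simply rescales its answer.

### 3.4 Separating Twins

When $n<2k$, distinct twins exist, and $\rho^*$ is the same for all of them. Threshold queries cannot separate them either.

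**Lemma 3.9.** *If $n<2k$, every attack whose queries each take at most two values fails on some dataset with probability at least $1/(1+e^\epsilon)$.*

A third value changes the situation. Local sensitivity is measured from the true answer, so it is twice as large at an end of the query's range as in the middle. This factor of two can be detected by repetition, as in [9, Section 5.1].

**Lemma 3.10.** *Let $g$ take values in $\{-1,0,1\}$. Then $\lceil100\ln(1/\beta)\rceil$ calls, each with any budget $\eta\le1$, decide whether $\Lambda_k(g,D_{\rm act})=2$ with error probability at most $\beta$.*

Let $\phi$ be a non-constant predicate on $X$, and let $c_\phi(D)$ be the number of records that satisfy it. Define the *signed threshold query*
$$g_{\phi,b}(D)=\begin{cases}(-1)^{c_\phi(D)}&\text{if }c_\phi(D)\le b,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 3.11.** *For every $k\ge1$ and every integer $1\le b\le n-1$, we have $\Lambda_k(g_{\phi,b},D)=2$ if and only if $c_\phi(D)\le b$.*

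The threshold $b=0$ is handled by negation, since $c_\phi>0$ exactly when $c_{\neg\phi}\le n-1$. For $n\ge2$ the attacker can therefore evaluate any threshold count query, without even knowing $k$.

This already removes the size requirement. The statement $D_{(i)}\le u$ is a threshold on a range count, so binary search finds all the records with $R=n\lceil\log m\rceil$ tests. That takes $O(R\log(R/\delta))$ calls. This attack runs in polynomial time and uses only the query values $-1,0,1$.

### 3.5 Reconstructing the Full Dataset

The attack behind Theorem 3.5(b) has two stages. The first finds the class of twins and is skipped when $t=0$.

```
Algorithm 1: Reconstructing the capped histogram H (for t ≥ 1)

Low ← the t smallest records, from the mirror query
u ← m − 1
while u ≥ 0:
    ask the window query at u
    if fewer than t records are ≤ u:
        for each v ≤ u: H(v) ← multiplicity of v in Low
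        return H
    y_1 ≤ ... ≤ y_t ← the records revealed
    for each v with y_1 < v ≤ u: H(v) ← multiplicity of v in y_1, ..., y_t
    if y_1 = y_t:  H(y_1) ← t;  u ← y_1 − 1
    else:          u ← y_1
return H
```

**Lemma 3.12.** *If its answers are decoded correctly, Algorithm 1 returns the capped histogram of $D_{\rm act}$ after at most $2\sigma+2$ queries.*

The second stage picks out the right twin. It uses an *anchor*, meaning a known dataset $A\in\mathcal N_k(D_{\rm act})$ different from $D_{\rm act}$. For any function $f$ from datasets to $\{1,2\}$, define
$$g(A)=-1,\qquad g(E)=f(E)-1\quad\text{for }E\ne A. \tag{2}$$
Then $\Lambda_k(g,D_{\rm act})=f(D_{\rm act})$. The attacker thus chooses which datasets receive the larger noise, and can make the curator transmit an error-correcting encoding of the data.

**Lemma 3.13.** *Let $W\ge 2$ and $\beta\le1/3$. Suppose the attacker knows an anchor and a set of at most $W$ datasets containing $D_{\rm act}$. Then, with any positive total budget,*
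$$\kappa\log W+O\Big(\sqrt{\log W\,\log(1/\beta)}+\log(1/\beta)\Big)$$
*non-adaptive queries identify $D_{\rm act}$ with probability at least $1-\beta$.*

When $t\ge1$, an anchor can be read from the capped histogram whenever one is needed. When $t=0$, one application of Lemma 3.10 finds an anchor. The decoder in Lemma 3.13 searches the candidate set exhaustively, so the lemma bounds the number of queries but not the running time.

### 3.6 Additional Attacks

Tables that contain an identifier have no repeated records. For such tables the optimal number of queries can be given exactly.

**Corollary 3.14** (Distinct records). *Let $k<n$, and let $\epsilon,\delta$ be as in Theorem 3.5. Then $\lceil n/(n-k)\rceil$ queries reconstruct every dataset of distinct records with probability at least $1-\delta$. If $m$ is large enough in terms of $n$, no attack with fewer queries does so.*

The $k$-Laplace mechanism is also defined for vector-valued queries. It then uses the $\ell_1$ sensitivity and adds independent noise to each coordinate. We count real-valued queries because a single call of unlimited dimension reveals essentially everything.

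**Lemma 3.15** (Vector-valued queries). *For all $n,k,m$ and $\epsilon,\delta>0$, one vector-valued query reconstructs $D_{\rm act}$ with probability at least $1-\delta$, provided that not all of its records equal $m-1$.*

## 4 A Brief Look at Bootstrap Differential Privacy

The Laplace mechanism of bootstrap differential privacy [8] replaces $\Lambda_k$ with the *bootstrap sensitivity*. This is the largest value of $|g(E)-g(E')|$ over datasets $E,E'$ that differ in one record and use only records found in $D_{\rm act}$. The attack of [9] probes for these records one predicate at a time. A magnitude query finds them all at once.

**Lemma 4.1.** *Let $\rho(E)=\sum_{v:E(v)>0}2^v$, and let $\eta,\beta,B$ be as in Lemma 3.6. If $\omega$ is the bootstrap Laplace answer to $B^\rho$, then $\log_B|\omega|$ rounds to $\rho(D_{\rm act})$ with probability at least $1-\beta$.*

## 5 A General Study of the Leakage

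### 5.1 How much can one answer reveal?

A window query reveals $t$ records. The next lemma shows that no real-valued query reveals much more.

**Lemma 5.1.** *Let $M=\binom{m+t-1}{t}$. Every $T$-query attack satisfies*
$$\sum_D\Pr[\text{the attack outputs }D\mid D_{\rm act}=D]\le e^\epsilon(2M)^T.$$
*If $T=1$, then in addition its failure probabilities, summed over all $D$, are at least $2/(1+e^\epsilon)$.*

Among twins, an answer reveals far less. Their noise scales differ by a factor of at most two, so the queries in (2) already use the full range available.

**Lemma 5.2.** *Let $n<2k$, $\epsilon\le1$ and $\delta\le1/3$. If a $T$-query attack succeeds on every dataset with probability at least $1-\delta$, then*
$$T\ge\tfrac18\log(W/\delta)\qquad\text{and}\qquad CT+6\sqrt T\ge\ln(W/8).$$

### 5.2 Can the mechanism be repaired?

Protivash et al. consider adding 1 to the sensitivity, and they overcome this defense by repeating each query many times. Magnitude queries overcome a larger family of defenses without repetition.

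**Lemma 5.3.** *Let $\alpha\ge1$, and write $\Lambda=\Lambda_k(g,D_{\rm act})$. Suppose the curator returns $g(D_{\rm act})+\lambda Z/\eta+\xi$, where*

- *the scale $\lambda$ may depend on the query and the data, and $\Lambda/\alpha\le\lambda\le\alpha(\Lambda+1)$;*
- *the noise $Z$ has a density bounded by $\alpha$, and $\mathbb E|Z|\le\alpha$;*
- *the rounding error $\xi$ is arbitrary, subject to $|\xi|\le\alpha$.*

*Then the conclusion of Lemma 3.6 holds whenever $\rho\ge1$ and $B\ge(12\alpha^2/(\eta\beta))^2$.*

The condition $\rho\ge1$ is met by adding 1 to $\rho_u$. Hence two queries still suffice when $n\ge2k$.

Section 3.4 suggests another repair, which is to scale the noise to $\max g-\min g$ over $\mathcal N_k(D_{\rm act})$. Twins then receive the same scale, and their transcripts are $\epsilon$-close. However, this scale lies between $\Lambda$ and $2\Lambda$, so Lemma 5.3 applies. For every $k<n$, Algorithm 1 still recovers the capped histogram, and with it every distinct record.

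## 6 Related Work

Dinur and Nissim [3] showed that sufficiently many accurate answers allow a database to be reconstructed. Recent work such as [2] studies how large a genuine differential privacy budget must be before a record can be reconstructed. Our attacks need neither accurate answers nor a large budget.

Nissim, Raskhodnikova and Smith [7] observed that noise scaled to local sensitivity leaks information through its magnitude, and they introduced smooth sensitivity for that reason. All of our attacks build on this observation. Gadotti et al. [5] exploited data-dependent noise in the deployed system Diffix to infer attributes.

The closest work is that of Protivash et al. [9]. The attack model, reconstruction at vanishing privacy loss for $n\ge2k$, and the detection of a noise scale by repetition are theirs. They also show that the definition of IDP permits a curator who chooses a mechanism maliciously to publish the data. In our setting, as in their main attack, the curator honestly runs the recommended mechanism. To our knowledge, no earlier work reconstructs from this mechanism with a constant number of queries, covers $n<2k$, or proves matching lower bounds.

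Several of our tools are classical. Lemma 3.13 uses Shannon's random coding with a threshold decoder [10], and the second bound of Lemma 5.2 follows Wolfowitz's proof of the strong converse [12]. Lemma 5.1 is a bound on maximal leakage [6]. Summarizing a set by its extreme element in a chosen order, as in Lemma 3.6, is familiar from min-wise hashing [1].

## 7 Conclusion

We determined the number of queries needed to reconstruct a dataset from the $k$-Laplace mechanism. Two suffice when $k\le n/2$. A larger $k$ raises the cost to $\Theta(\log(W/\delta))$, but no value of $k$ protects a dataset that holds more than a single bit. We leave open the leading constant when $n-k$ is a fixed positive integer, and the optimal cost when answers must fit in a machine word.

## A Proofs from Section 3

In the appendices, $D$ denotes the curator's dataset. We use the following standard fact several times.

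**Fact A.1.** *Let $D\ne D'$. Suppose that every query $g$ of an attack satisfies $\Lambda_k(g,D)=\Lambda_k(g,D')\ge|g(D)-g(D')|$. Then its transcripts on $D$ and $D'$ are $\epsilon$-close, and its failure probabilities $x,x'$ on these datasets satisfy $x+x'\ge2/(1+e^\epsilon)$.*

*Proof.* A call with budget $\eta$ has $\eta$-close answer distributions. Multiplying along the transcript gives the first claim. Hence $1-x\le e^\epsilon x'$ and $1-x'\le e^\epsilon x$. Adding these gives the second claim. ∎

**Proof of Lemma 3.4.** The capped histogram determines which multisets of size $t$ are contained in $D$, and so it determines $\mathcal N_k(D)$.

Call $v$ *heavy* if $D(v)\ge t$. Suppose a class has $s$ heavy values, and $\ell$ records have other values. If $s=0$, the class has one member. Otherwise its members correspond to the ways of distributing $n-\ell-st$ further records among the heavy values, so its size is
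$$\binom{n-\ell-st+s-1}{s-1}. \tag{3}$$
For $t\ge1$, this is largest at $\ell=0$, which is possible for every $1\le s\le m$ with $st\le n$. For $t=0$ there is one class, of size $N$, and the stated maximum is attained at $s=m$. This proves the formula. The maximum exceeds 1 exactly when $2t<n$, that is, when $n<2k$.

Now let $t\ge1$. Each term of the maximum is at most $\binom{n-1}{s-1}\le(en/s)^s\le(et)^{n/t}$, because $(en/s)^s$ is increasing for $s\le n$.

For the last inequality, take $s=\lfloor\sigma/2\rfloor$, so that $\sigma\le2(s-1)+3$. If $s\le1$, there is nothing to prove. Otherwise $n-st\ge st$, and the bound $\binom ab\ge(a/b)^b$ gives
$$W\ge\binom{st+s-1}{s-1}\ge(t+1)^{s-1}.\qquad∎$$

**Proof of Lemma 3.6.** Put $G=B^{\rho^*}$ and $\Lambda=\Lambda_k(g,D)$. We claim that
$$0<g(D)\le G,\quad\text{and either}\quad G/2\le\Lambda\le G\quad\text{or}\quad\big(\Lambda=0\text{ and }g(D)=G\big). \tag{4}$$
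All values of $g$ on $\mathcal N_k(D)$ lie in $(0,G]$. If $\rho$ is constant there, the second alternative holds. Otherwise there is a neighbor $E$ such that one of $g(D),g(E)$ equals $G$ and the other is at most $G/B\le G/2$. This gives the first alternative.

In the second alternative, $\omega=G$. In the first, the density of $\omega$ is at most $\eta/(2\Lambda)\le1/G$, so
$$\Pr\big[|\omega|\le G/\sqrt B\big]\le2/\sqrt B.$$
Also $\mathbb E|\omega|\le G+G/\eta\le2G/\eta$, so Markov's inequality gives
$$\Pr\big[|\omega|\ge G\sqrt B\big]\le2/(\eta\sqrt B).$$
The two probabilities sum to at most $4/(\eta\sqrt B)\le\beta$. Outside these events, $\log_B|\omega|$ is at distance less than $1/2$ from $\rho^*$. ∎

**Proof of Lemma 3.7.** Let $E\in\mathcal N_k(D)$ have $\rho_u(E)>0$. Then $E$ shares with $D$ some records $z_1\le\dots\le z_t$, all at most $u$. This proves the first claim. It also shows that $E_{(i)}\le z_i\le y_i$ for all $i\le t$. Equality holds for the neighbor consisting of $y_1,\dots,y_t$ and $k$ copies of $u$. ∎

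**Proof of Lemma 3.9.** By Lemma 3.4 there are distinct twins $D,D'$, and both lie in their common neighborhood. If a two-valued query is constant on this neighborhood, both sensitivities are 0 and the true answers agree. Otherwise both sensitivities equal the gap between the two values. Fact A.1 applies. ∎

**Proof of Lemma 3.10.** We have $\eta\omega=a+\text{Laplace}(\Lambda)$, where $|a|\le1$ and $\Lambda\in\{0,1,2\}$. The probability that $|\eta\omega|>2$ is

- $0$ if $\Lambda=0$;
- $e^{-2}\cosh a<0.21$ if $\Lambda=1$;
- $e^{-1}\cosh(a/2)>0.36$ if $\Lambda=2$.

Declare $\Lambda=2$ if this event occurs in more than a fraction $0.285$ of the $r$ calls. By Hoeffding's inequality, the error probability is at most $\exp(-2r\cdot0.075^2)\le e^{-r/100}$. ∎

**Proof of Lemma 3.11.** Let $c=c_\phi(D)$. If $c>b$, the true answer is 0 and the sensitivity is at most 1. If $c\le b$, change one record so that the count becomes $c-1$, or becomes 1 if $c=0$. The new count is at most $b$ and has the opposite parity, so the query changes by 2. ∎

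**Proof of Lemma 3.12.** The loop maintains that $H(v)=\min(D(v),t)$ for all $v>u$. Indeed, if $y_1<v\le u$, then all copies of $v$ appear among $y_2,\dots,y_t$. If $y_1=y_t$, then $D(y_1)\ge t$. If fewer than $t$ records are at most $u$, then all of them appear in Low. So the output is correct.

Each iteration that does not return decreases $u$, so there are at most $m$ iterations. An iteration that reveals $y_1,\dots,y_t$ leaves $u\le y_1$, and the next such iteration leaves $u<y_1$. Hence every two such iterations reduce the number of records in $[0,u]$ by at least $t$. Each of them requires at least $t$ records in $[0,u]$, so there are at most $2\lfloor n/t\rfloor$ of them. With the final iteration and the mirror query, the total is at most $1+\min(m,2\lfloor n/t\rfloor+1)\le2\sigma+2$. ∎

**The noise scale as a channel.** For $w\in[0,1]$, let $\bar p_w=wp_1+(1-w)p_2$. The capacity $C$ is the maximum of the mutual information
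$$I(w)=w\,\mathrm{KL}(p_1\|\bar p_w)+(1-w)\,\mathrm{KL}(p_2\|\bar p_w)=w\,\mathrm{KL}(p_1\|p_2)-\mathrm{KL}(\bar p_w\|p_2).$$
The substitution $x=e^{-|y|/2}$ maps $p_2$ to the uniform density on $[0,1]$, and it maps $p_1$ to the density $2x$. Hence $\mathrm{KL}(p_1\|p_2)=\ln2-1/2$. The last term is $\int_0^1(1+z)\ln(1+z)\,dx$ with $z=w(2x-1)$. Expanding in powers of $z$ gives (1).

Fix a maximizer $w$. Write $\bar p=\bar p_w$ and $\iota_s(y)=\ln\big(p_s(y)/\bar p(y)\big)$.

**Lemma A.2.** *Let $s\in[1,2]$ and $Y\sim p_s$. Let $V=|Y|/s$, which is a standard exponential variable.*

1. *$p_1/2\le p_s\le2p_2$, and $e^{-|a|}\le p_s(y-a)/p_s(y)\le e^{|a|}$ for all $a,y$.*
2. *$|\iota_s(Y)|\le\ln2+V$, and $\mathbb E\,\iota_s(Y)^2\le4$.*
3. *$\mathbb E\,\iota_s(Y)\le C$, with equality for $s=1$ and $s=2$.*

*Proof.* Part 1 follows from the formula for $p_s$. Both $p_s$ and $\bar p$ lie between $p_1/2$ and $2p_2$, whose ratio is $2e^{|y|/2}$. This gives part 2, since $\mathbb E(\ln2+V)^2<4$.

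For part 3, note that $I$ vanishes at 0 and 1 and is positive in between. Therefore
$$0=I'(w)=\mathrm{KL}(p_1\|\bar p)-\mathrm{KL}(p_2\|\bar p),$$
and both divergences equal $C$. It remains to show that $F(s)=\mathbb E\,\iota_s(Y)$ is convex on $[1,2]$. With $\psi(y)=\ln\bar p(y)$ for $y>0$, we have
$$F(s)=-\ln(2s)-1-\mathbb E\,\psi(sV).$$
Since $\bar p(y)$ is a positive combination of $e^{-y}$ and $e^{-y/2}$, the derivative $\psi''(y)$ is the variance of a random variable with values in $\{1/2,1\}$. So $0\le\psi''\le1/16$. The boundedness of $\psi'$ and $\psi''$ justifies differentiating under the expectation, and
$$F''(s)=s^{-2}-\mathbb E\big[V^2\psi''(sV)\big]\ge\tfrac14-\tfrac2{16}>0.\qquad∎$$

**Proof of Lemma 3.13.** Let $L=\ln(2e/\beta)$, and let $c_0=\frac12\mathbb E[(1+V)^2e^{(1+V)/2}]$, a finite absolute constant. Take the least integer $r$ with
$$\sqrt r\ge\frac{(c_0+1)\sqrt L}{C}+\sqrt{\frac{\ln W+L}{C}} .$$
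Then $r$ has the stated size, $r\ge4L$, and
$$rC-(c_0+1)\sqrt{rL}\ge\ln W+L. \tag{5}$$

For each $j\le r$ and each dataset $E$, independently set $f_j(E)=1$ with probability $w$ and $f_j(E)=2$ otherwise. Ask the queries $g_j$ given by (2), each with the same budget $\eta\le1/r$, which may be arbitrarily small. The anchor contributes $|g_j(D)-g_j(A)|=f_j(D)$ to the sensitivity, and every other neighbor contributes at most 1. So
$$Y_j:=\eta\omega_j=\eta g_j(D)+\text{Laplace}(f_j(D)).$$
Give each candidate $E$ the score $J(E)=\sum_j\iota_{f_j(E)}(Y_j)$. Output a candidate whose score exceeds $\ln W+L$, if there is one.

By Lemma A.2(1), removing the shifts $\eta g_j(D)$ changes the probability of any event by a factor of at most $e^{r\eta}\le e$. We therefore analyze the experiment without shifts. In it, the $Y_j$ are independent with density $\bar p$.

*Wrong candidates.* For $E\ne D$, the values $f_j(E)$ are independent of the $Y_j$, so $\mathbb E\,e^{J(E)}=1$. By Markov's inequality and a union bound, some wrong candidate passes with probability at most $e^{-L}$.

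*The true dataset.* The score $J(D)$ is a sum of $r$ independent copies of a variable $\iota$ with mean $C$. For $0\le\theta\le1/2$, the inequality $e^{-x}\le1-x+\frac12x^2e^{|x|}$ and Lemma A.2(2) give $\mathbb E\,e^{-\theta\iota}\le\exp(-\theta C+c_0\theta^2)$. Taking $\theta=\sqrt{L/r}$ yields
$$\Pr\Big[J(D)\le rC-(c_0+1)\sqrt{rL}\Big]\le e^{-(c_0+1)L+c_0L}=e^{-L}.$$
By (5), $D$ passes except with this probability.

The failure probability of the real attack is thus at most $e\cdot2e^{-L}=\beta$. ∎

**Proof of Theorem 3.5.** Each attack below has a query allowance that is known in advance. It divides $\epsilon$ equally among these queries. If a decoding error leads to an inconsistency or would make it exceed the allowance, it stops with an arbitrary output.

(a) Here $t\ge n/2$. Ask the window query at $m-1$ and the mirror query, with $\beta=\delta/2$. By Lemmas 3.6 and 3.7, they reveal $D_{(i)}$ for all $i>n-t$ and all $i\le t$. This covers every $i$.

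For the lower bound, consider a one-query attack. We have
$$\frac MN=\prod_{j=t+1}^n\frac{j}{m+j-1}\le\frac n{m+n-1}.$$
If $m>8n$, Lemma 5.1 bounds the average success probability by $2e/9<2/3$. For any $m$, the same lemma shows that the average failure probability is at least $2/((1+e)N)>1/(2N)$.

(b) Lemma 5.2 gives $Q\ge\frac18\log(W/\delta)$. It also shows that either $Q\ge(\ln W)/C$ or $CQ\ge\ln(W/8)-6\sqrt{(\ln W)/C}$. Since $(\ln W)/C=\kappa\log W$ and $W\ge2$, both lower bounds follow.

For the upper bound, first let $t\ge1$. Run Algorithm 1 with $\beta=\delta/(4\sigma+4)$ for each query. By Lemmas 3.4 and 3.12, it makes at most $\gamma_t\log W+8$ queries, and it finds the class of $D$ with probability at least $1-\delta/2$. If the class has one member, output it. Otherwise (3) shows that the class has two heavy values $v\ne v'$. The dataset consisting of $n$ copies of $v$ shares $t$ records with $D$ and does not contain $v'$, so it is an anchor. Apply Lemma 3.13 with $\beta=\delta/2$.

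Now let $t=0$, so that all datasets are neighbors and $W=N$. Since $(n,m)\ne(1,2)$, there are three distinct datasets $E_0,E_1,E_2$. Define $g(E_0)=-1$, $g(E_1)=1$, and $g=0$ elsewhere. Then $\Lambda_k(g,D)=2$ exactly when $D\in\{E_0,E_1\}$. Test this by Lemma 3.10 with $\beta=\delta/2$. If it holds, $E_2$ is an anchor, and otherwise $E_0$ is. Apply Lemma 3.13 with $\beta=\delta/2$.

In both cases we obtain the displayed upper bound. It is $O(\log(W/\delta))$ because $\gamma_t\le4$.

(c) There are only two datasets $D,D'$, and both have sensitivity $|g(D)-g(D')|$ for every $g$. Fact A.1 applies. ∎

**Proof of Corollary 3.14.** Ask $\lceil n/t\rceil-1$ window queries. Start at $u=m-1$ and set $u=y_1-1$ after each one. Since the records are distinct, each query reveals the next $t$ of them. At most $t$ records remain, and the mirror query reveals these. Use Lemma 3.6 with $\eta=\epsilon/n$ and $\beta=\delta/n$.

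Conversely, if $T<\lceil n/t\rceil$, then $tT\le n-1$. By Lemma 5.1, the average success probability over datasets of distinct records is at most $e\,2^nm^{n-1}/\binom mn$. This tends to 0 as $m\to\infty$. ∎

**Proof of Lemma 3.15.** The function $\rho(E)=\sum_{i=1}^nE_{(i)}m^{n-i}$ is injective. Ask the query $(2^\rho,0,\dots,0)$ with budget $\epsilon$. Some record of $D$ can be increased, so $\rho^*>\rho(D)$. Neighbors with smaller $\rho$ change the query by less than $2^{\rho(D)}$, which is at most $2^{\rho^*}-2^{\rho(D)}$. The sensitivity is therefore exactly $\Lambda=2^{\rho^*}-2^{\rho(D)}$.

Suppose there are $d$ zero coordinates. Their mean absolute answer, multiplied by $\epsilon$, has mean $\Lambda$ and variance $\Lambda^2/d$. Since $\Lambda\le2^{m^n}$, for large enough $d$ it rounds to $\Lambda$ with probability at least $1-\delta$, by Chebyshev's inequality. The largest power of 2 dividing $\Lambda$ is $2^{\rho(D)}$, which identifies $D$. ∎

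## B Proofs from Section 4

**Proof of Lemma 4.1.** Let $G=g(D)=B^{\rho(D)}$. Every dataset built from records of $D$ has $0<g\le G$. If $D$ has only one distinct record, the bootstrap sensitivity is 0.

Otherwise there is a dataset $E$ with the same distinct records as $D$ in which some record occurs exactly once. Replacing that record by a different record of $D$ lowers $g$ from $G$ to at most $G/B$. So the bootstrap sensitivity lies in $[G/2,G]$. In both cases (4) holds, and the rest of the proof of Lemma 3.6 uses nothing else. ∎

## C Proofs from Section 5

The bounds on total or average success probability below are proved for deterministic attacks. They extend to randomized attacks by averaging over the attacker's coins.

**Proof of Lemma 5.1.** Fix a query $g$ and a budget $\eta$. For each of the $M$ multisets $S$ of size $t$, let $[\mu_S-h_S,\mu_S+h_S]$ be the smallest interval containing $g(E)$ for all datasets $E\supseteq S$. Let $R_S$ be the distribution of $\mu_S+\text{Laplace}(2h_S/\eta)$.

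Given $D$, choose $S\subseteq D$ with the largest $h_S$. Every $E\supseteq S$ is a neighbor of $D$, so $\Lambda_k(g,D)\ge h_S$. Every neighbor shares some multiset $S'$ of size $t$ with $D$, so $\Lambda_k(g,D)\le2h_S$. Also $|g(D)-\mu_S|\le h_S$.

If $h_S>0$, the density of the answer is therefore at most
$$\frac{\eta}{2h_S}\exp\Big(-\frac{\eta|\omega-g(D)|}{2h_S}\Big)\le2e^{\eta}\cdot\frac{\eta}{4h_S}\exp\Big(-\frac{\eta|\omega-\mu_S|}{2h_S}\Big).$$
If $h_S=0$, the answer has distribution $R_S$. In both cases its distribution is at most $e^\eta$ times the measure $2\sum_{S'}R_{S'}$, where the sum is over all $M$ multisets. This measure has mass $2M$ and does not depend on $D$.

Apply this bound to each call in turn. The distribution of the transcript is then at most $e^\epsilon\nu$ for every $D$, where $\nu$ is a single measure of mass at most $(2M)^T$. The sets of transcripts that lead to different outputs are disjoint, and the first claim follows.

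For the second claim, let $g$ be the only query. Among all pairs of distinct datasets with $D'\in\mathcal N_k(D)$, choose one that maximizes $|g(D)-g(D')|$. Both members have sensitivity equal to this maximum, so Fact A.1 applies. ∎

**Proof of Lemma 5.2.** Let $D$ be uniform on a class of $W\ge2$ twins. With no queries the success probability is at most $1/2$, so $T\ge1$.

*Reduction to the channel.* Consider a call with query $g$ and budget $\eta$. Let $[\mu-h,\mu+h]$ be the smallest interval containing the values of $g$ on the common neighborhood of the class. The numbers $\mu$ and $h$ do not depend on which twin is held. If $h>0$, then
$$\Lambda_k(g,D)=h+|g(D)-\mu|=sh\quad\text{for some }s=s(D)\in[1,2].$$
Observing $\omega$ is equivalent to observing $Y=\eta(\omega-\mu)/h$. The density of $Y$ is $p_s$ shifted by at most $\eta$.

If $h=0$, the answer is $\mu$ for every twin. In that case we give the attacker an independent $Y\sim p_1$, which it may ignore. In the same way we pad every run to exactly $T$ observations.

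By Lemma A.2(1), the density of $(Y_1,\dots,Y_T)$ given $D$ is within a factor $e^\epsilon\le e$ of the probability density
$$P_D(y)=\prod_{j=1}^Tp_{s_j}(y_j),$$
where $s_j\in[1,2]$ is determined by $D$ and $y_1,\dots,y_{j-1}$. Let $O_D$ be the set of observations on which the attack outputs $D$. These sets are disjoint.

*First bound.* We have $P_D\le2^T\prod_jp_2(y_j)$. The average success probability is therefore at most $e\,2^T/W$. Since it is at least $2/3$, we get $T\ge\log W-3$.

We also have $P_D\ge2^{-T}\prod_jp_1(y_j)$. The average failure probability is therefore at least $e^{-1}2^{-T}(1-1/W)$, and we get $T\ge\log(1/\delta)-3$. Adding the two bounds and using $T\ge1$ gives $8T\ge2T+6\ge\log(W/\delta)$.

*Second bound.* Let $J=\sum_j\iota_{s_j}(Y_j)$. By Lemma A.2, under $P_D$ each term has conditional mean at most $C$ and conditional variance at most 4, given the earlier observations. Subtracting the conditional means leaves a martingale of variance at most $4T$. By Chebyshev's inequality,
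$$P_D\big[J>CT+6\sqrt T\big]\le\tfrac19 .$$
Outside this event, $P_D(y)\le e^{CT+6\sqrt T}\prod_j\bar p(y_j)$. Summing over the disjoint sets $O_D$ shows that the average success probability is at most
$$e\left(\frac19+\frac{e^{CT+6\sqrt T}}{W}\right).$$
This must be at least $2/3$. Since $\frac2{3e}-\frac19>\frac18$, we conclude that $CT+6\sqrt T\ge\ln(W/8)$. ∎

**Proof of Lemma 5.3.** Let $G=B^{\rho^*}$, so that $G\ge B$ and (4) holds. Since $\lambda\le\alpha(G+1)\le2\alpha G$, we have
$$\mathbb E|\omega|\le G+2\alpha^2G/\eta+\alpha\le4\alpha^2G/\eta.$$
Hence $\Pr[|\omega|\ge G\sqrt B]\le4\alpha^2/(\eta\sqrt B)$.

We now bound the probability that $|\omega|\le G/\sqrt B$. If $\Lambda\ge G/2$, then $g(D)+\lambda Z/\eta$ has density at most $2\alpha^2/G$. Since $|\xi|\le\alpha\le G/\sqrt B$, the event forces this variable into an interval of length $4G/\sqrt B$. Its probability is thus at most $8\alpha^2/\sqrt B$.

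If $\Lambda=0$, then $g(D)=G$ and $\mathbb E|\omega-G|\le2\alpha^2/\eta$. The event forces $|\omega-G|\ge G/2$, which has probability at most $4\alpha^2/(\eta G)$.

In both cases the total failure probability is at most $12\alpha^2/(\eta\sqrt B)\le\beta$. ∎
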